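# MAXIMIZING THE INTERSECTION VOLUME OF POLYTOPES WITHOUT A VOLUME ORACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We wish to translate $k$ convex polytopes in $\mathbb R^d$ so that their intersection has the largest volume. Fukuda and Uno solved this problem up to an error $\varepsilon$ with polynomially many calls to an oracle for volumes and gradients. We give three algorithms that need no oracle.

For $d=2$ and any fixed $k$, we find an exact optimum in deterministic $O(n)$ time on a real RAM, where $n$ is the total number of vertices. The previous bounds were $O(n\log^{2k-3}n)$ and, for $k=2$, expected $O(n)$.

For any fixed $d$ and $k$, we find an exact optimum in deterministic $O(N^{k-\delta})$ time, for some small $\delta=\delta(d,k)>0$. Here each polytope is given by at most $N$ facets and a dissection into at most $N$ simplices, and algebraic problems of constant size cost unit time. For two polytopes with $n$ vertices and $d\ge4$, this lowers the best known exponent $2\lfloor d/2\rfloor$.

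When $d$ and $k$ are part of the input and the polytopes are rational, we give a fully polynomial randomized approximation scheme, and show that it is #P-hard to find an $\varepsilon$-optimal translation when $\varepsilon$ is written in binary.

**Key words:** polytope, volume, maximum overlap, linear time algorithm, parametric search, approximation scheme

**Mathematics Subject Classification:** 52B55, 68U05, 68Q25

## 1 Introduction

Let $P_1,\dots,P_k$ be convex polytopes in $\mathbb R^d$, where $k\ge2$. We keep $P_1$ in place and slide the others without turning them. The *intersection maximization problem* asks for positions at which their common part has the largest volume.

A simple example shows one difficulty. Take two convex $N$-gons and a large square $S$. Let $P_1\subset\mathbb R^4$ be the product of the first polygon with $S$, and let $P_2$ be the product of $S$ with the second polygon. Each has $O(N)$ faces, but their largest intersection is the product of the two polygons, which has $N^2$ vertices. In the same way, $k\le d/2$ polytopes of size $O(N)$ can have an optimal intersection with $N^k$ vertices. An algorithm that constructs this intersection needs $\Omega(N^k)$ time.

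Fukuda and Uno [15] proved that the $d$th root of the intersection volume is concave on its support. Their main theorem [15, Theorem 5.1] finds a translation within $\varepsilon$ of the optimal value, with a number of oracle calls polynomial in the input size and $\log(1/\varepsilon)$. The oracle returns a volume and a gradient, which is a #P-hard task when $d$ varies.

Much of the other work fixes $d$ and $k$. For two polygons with $n$ vertices, de Berg et al. [3] gave an $O(n\log n)$ time algorithm, and Chan and Hair [4] gave a randomized one with expected time $O(n)$. For $k$ polygons, Kweon and Zhu [18] obtained $O(n\log^{2k-3}n)$. For two polytopes in $\mathbb R^3$, near-linear time is known [2, 4]. For two polytopes with $n$ vertices and $d\ge4$, the best exact bound we know is $O(n^{2\lfloor d/2\rfloor})$, due to Jung, Kang and Ahn [16], who improved on Ahn, Brass and Shin [1]. Ahn, Cheng and Reinbacher [2] allow an additive error and take $O(f^{\lfloor d/2\rfloor+1}\log^df)$ time for two polytopes with $f$ facets. For variable $d$ and $k$, Feldman [14] showed that aligning the centroids achieves a fraction $(2/(d+1))^d$ of the optimum, and that this is sharp.

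In this paper we remove the oracle in three settings. The models of computation are specified in Section 2.

1. **Fixed $d$ and $k$.** If each polytope is given by at most $N$ facets and a dissection into at most $N$ simplices, an exact optimum can be found in deterministic $O(N^{k-\delta})$ time, where $\delta=\delta(d,k)>0$ (Theorem 4.3). For $k\le d/2$, this is polynomially faster than writing down the intersection in the worst case. For two polytopes with $n$ vertices and $d\ge4$, it gives $O(n^{2\lfloor d/2\rfloor-\delta})$ time, improving [16].
2. **The plane, with $k$ fixed.** An exact optimum can be found in deterministic $O(n)$ time (Theorem 5.4). This is optimal. It removes all logarithmic factors from [18] and the randomization from [4].
3. **Variable $d$ and $k$, with rational input.** A $(1-\varepsilon)$-optimal translation can be found by a randomized algorithm in time polynomial in the input size and $1/\varepsilon$ (Theorem 6.1). The dependence on $\log(1/\varepsilon)$ in [15] cannot be kept without the oracle, unless #P-hard problems can be solved in polynomial time (Theorem 6.2).

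The saving $\delta$ is very small, and the first result does not improve the worst case of [2] in terms of the number of facets alone.

Several ideas come from earlier work. The recursive search over flats goes back to Megiddo [21] and Cohen and Megiddo [8], and it is used for this problem in [18]. Moroz and Aronov [22] summed rational functions over groups of pairs in order to integrate over a planar overlay without building it. Evaluating many polynomials by a rectangular matrix product is familiar from Williams [24]. Chan and Hair [4] introduced the plan of grouping edges by slope, so that evaluations get cheaper as the search proceeds. We carry out that plan differently, by merging envelopes as in [23] and letting the merges advance at different speeds as in [9]. Theorem 6.1 is a short consequence of known sampling results, combined with ideas from [11, 17].

Section 2 fixes the notation and states the tools. Section 3 describes the search shared by the two exact algorithms. Section 4 treats fixed higher dimensions, Section 5 the plane, and Section 6 variable dimension.

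## 2 Preliminaries

All input polytopes are convex and full dimensional. After an initial translation, each $P_i$ has the origin in its interior. Put $m=d(k-1)$ and $h_1=0$. For $h=(h_2,\dots,h_k)\in\mathbb R^m$, let
$$K(h)=\bigcap_{i=1}^k(P_i+h_i),\qquad V(h)=\operatorname{vol}K(h),\qquad \Omega=\{h\mid K(h)\ne\emptyset\}.$$
Thus $V(0)>0$. We write $V^*$ for the maximum of $V$. The polytope $K(h)$ is defined by the translated facet inequalities $a_j\cdot x\le b_j(h)$, where $a_j$ is constant and $b_j$ is affine in $h$.

**Property 2.1** ([15, Theorem 3.3 and Lemma 4.1]) *The function $V$ is continuous on $\mathbb R^m$, and $V^{1/d}$ is concave on the compact convex set $\Omega$.*

In Sections 3 to 5, the numbers $d$ and $k$ are constants, and the model is the real RAM. For $d=2$ we use only arithmetic operations and comparisons. For $d\ge3$ the optimum may be irrational, so we also allow a polynomial of bounded degree to be maximized over a simplex of bounded dimension at unit cost. Section 6 uses the bit model.

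In fixed dimension, a linear program and its dual can be solved in deterministic linear time [21, 7]. We need three further results. Their algorithms are deterministic, and their simplices may be unbounded.

**Theorem 2.2** (Chazelle [5]) *Given $L$ hyperplanes in a space of fixed dimension, one can partition the space in $O(L)$ time into $O(1)$ simplices, so that the interior of each meets at most $L/2$ of the hyperplanes.*

A hyperplane *crosses* a set if it meets the set without containing it.

**Theorem 2.3** (Matoušek [20]) *Fix $E\ge2$ and $\eta>0$. Given $N$ points in $\mathbb R^E$ and an integer $2\le g<N$, one can split the points in $O(N^{1+\eta})$ time into classes of size between $g$ and $2g$, and enclose each class in a relatively open simplex, so that every hyperplane crosses $O((N/g)^{1-1/E})$ of these simplices.*

**Theorem 2.4** (Coppersmith [10]) *If $G\le\nu^{0.17}$, a $\nu\times G$ matrix can be multiplied by a $G\times\nu$ matrix in $\nu^{2+o(1)}$ arithmetic operations.*

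## 3 Searching the Space of Translations

Throughout the search we keep a *record*, which is the largest value of $V$ found so far, together with its translation. We also keep a list of affine functions on $\mathbb R^m$, called *cuts*. Let $Q$ be the open polyhedron on which all cuts are positive. We maintain the following invariant.

$$\text{Every } h \text{ for which } V(h) \text{ exceeds the record lies in } Q.\tag{1}$$

At the start the record is $0$, and $Q$ is an open box containing $\Omega$. To *clear* a flat $A\subseteq\mathbb R^m$ means to add cuts, preserving (1), until $Q\cap A=\emptyset$. Once $\mathbb R^m$ has been cleared, the record is $V^*$. A call that clears $A$ returns as soon as $Q\cap A$ is found to be empty.

We refer to time polynomial in the number of cuts as *overhead*. In both applications, the number of cuts and the number of uses of the lemmas below are polylogarithmic, so the total overhead is polylogarithmic too.

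An affine function is *settled* on $A$ if its sign ($-$, $0$ or $+$) is constant on $Q\cap A$. Since $Q$ only shrinks, the function then stays settled on $A$ and on every subflat of $A$. If $A$ is a point, every function is settled.

**Lemma 3.1** *Let $A$ be a flat of positive dimension, and let $L$ affine functions be given. By clearing $O(1)$ hyperplanes of $A$, we can either clear $A$, or settle at least half of the functions on $A$ and learn their signs. The additional time is $O(L)$ plus overhead.*

*Proof.* Functions that are constant on $A$ are already settled. Apply Theorem 2.2 within $A$ to the zero sets of the others, and clear the hyperplanes spanned by the facets of the resulting simplices. The convex set $Q\cap A$ now avoids all these facets. If it is nonempty, it lies in the interior of one simplex, which we identify by computing a point of $Q\cap A$. Every function whose zero set misses this interior is settled, and its sign can be read at that point. ∎

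A *routine* is an algorithm that accesses $h$ only through *tests*. In a test it names an affine function $\ell$ and is told the sign of $\ell(h)$. Quantities depending on $h$ are stored as polynomials in $h$.

We run a routine *on a flat $A$* by settling each tested function on $A$ and breaking ties as follows. Let $c_0$ be the constant term of $\ell$, and $c_1,\dots,c_m$ its other coefficients. For $u\in Q\cap A$, the answer is the sign of the first nonzero entry of
$$(\ell(u),\,-c_0,\,c_1,\dots,c_m),\tag{2}$$
or $0$ if there is none. The answer does not depend on $u$. It also remains the prescribed answer on every subflat of $A$, so a call for a subflat may inherit its caller's answers.

The *cell* $C$ of a run is the set of all $h\in\mathbb R^m$ at which the true signs agree with all its answers, including inherited ones. Whatever the routine computes is correct for every $h\in C$.

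**Lemma 3.2** *If $Q\cap A\ne\emptyset$, then $C$ is a nonempty open polyhedron. For every $u\in Q\cap A$, its closure $\overline C$ contains $(1+\eta)u$ for all sufficiently small $\eta\ge0$.*

*Proof.* The answer $0$ is given only when $\ell\equiv0$, so $C$ is open. For $u_\eta=(1+\eta)u+(\eta^2,\dots,\eta^{m+1})$, we have
$$\ell(u_\eta)=\ell(u)+\eta(\ell(u)-c_0)+\sum_{i=1}^m c_i\eta^{i+1}.$$
For small $\eta>0$ this has the sign prescribed by (2). Hence $u_\eta\in C$, and $\overline C$ is defined by the corresponding weak inequalities. The first two terms of the display equal $\ell((1+\eta)u)$, so this point satisfies the weak inequalities. ∎

Our routines end with one of two outputs:

- (a) a nonzero polynomial $p$ of degree at most $d$ that equals $V$ on $C$;
- (b) a list of facet inequalities whose solution set has empty interior for every $h\in C$.

**Lemma 3.3** *From either output of a run on $A$, we can compute one cut that clears $A$. This takes only overhead in case (a), and additional time linear in the length of the list in case (b).*

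*Proof.* Assume $Q\cap A\neq\emptyset$, and let $R$ be its closure. Then $R$ is a polytope, and $R\subseteq\overline C$ by Lemma 3.2.

(a) By continuity, $V=p$ on $\overline C$. The points where $p\ne0$ are dense in $C$ and belong to $\Omega$, so $\overline C\subseteq\Omega$. By Lemma 3.2, every $u\in Q\cap A$ is a convex combination of a point of $\Omega$ and the origin, with positive weight on the origin. Property 2.1 gives $V(u)>0$.

Compute a maximizer $u^*$ of $p$ on $R$. For $d\ge3$, triangulate $R$ and treat each simplex. For $d=2$, it suffices to solve a linear system for each face of $R$. Indeed, a maximizer lying in a face of least possible dimension is the unique stationary point of the quadratic $p$ on the affine hull of that face.

Update the record with $p(u^*)>0$, and add the cut
$$\kappa(h)=\nabla p(u^*)\cdot(h-u^*).$$
Since $u^*$ maximizes $p$ on $R$, we have $\kappa\le0$ on $R$, so $A$ is cleared. For $v\in C$ close to $u^*$ and any $h\in\Omega$, concavity gives
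$$V(h)^{1/d}\le p(v)^{1/d}+\tfrac1d\,p(v)^{1/d-1}\,\nabla p(v)\cdot(h-v).$$
Letting $v\to u^*$, we see that $V(h)>V(u^*)$ implies $\kappa(h)>0$. Thus (1) is preserved.

(b) Maximize $s$ subject to $h\in R$ and $a_j\cdot x+s\le b_j(h)$ for all $j$ in the list. Having a strictly feasible point $x$ is an open condition on $h$. It fails on $C$, and hence on $R$, so the optimal value is at most $0$. The dual solution gives $\lambda_j\ge0$ with $\sum\lambda_j=1$ and $\sum\lambda_ja_j=0$, such that
$$\kappa(h)=\sum_j\lambda_jb_j(h)\le0\quad\text{on }R.$$
If $V(h)>0$, take an interior point $x$ of $K(h)$. Then $\kappa(h)>\sum\lambda_ja_j\cdot x=0$. So the cut $\kappa$ preserves (1) and clears $A$. ∎

## 4 Subquadratic Algorithm for Higher Dimensions

Suppose that each $P_i$ is given by at most $N$ facet inequalities and a *dissection* into at most $N$ simplices. A dissection is a family of $d$-simplices with disjoint interiors whose union is $P_i$. By splitting simplices, we may assume that each dissection has exactly $N$ members. Then
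$$V(h)=\sum_{\sigma_1,\dots,\sigma_k}\operatorname{vol}\bigcap_{i=1}^k(\sigma_i+h_i),\tag{3}$$
where $\sigma_i$ ranges over the simplices of $P_i$. We shall evaluate this sum without visiting all its $N^k$ terms.

Encode $\sigma_1$ by the vector $y$ of coefficients of its $d+1$ inequalities. Encode $(\sigma_2,\dots,\sigma_k)$ in the same way by a vector $z\in\mathbb R^D$, where $D=(k-1)(d+1)^2$. A term of (3) is the volume of a polytope with $k(d+1)$ inequalities $a\cdot x\le b+a\cdot h_i$.

Form the matrix with rows $(a,\ b+a\cdot h_i)$. Its *critical minors* are all its minors of order $d+1$ and the minors of order $d$ in its first $d$ columns. Each is a polynomial in $(y,z,h)$ that is affine in $h$, because $h$ occurs only in the last column. The vector of their signs is the *type* of $(y,z,h)$. There are $O(1)$ types.

**Lemma 4.1** *For each type $\tau$ that occurs, one can compute in constant time polynomials $\Phi_\tau(y,z,h)$ and $\Psi_\tau(y,z)$ of bounded degree with the following property. Whenever $(y,z,h)$ has type $\tau$, we have $\Psi_\tau\ne0$, and the corresponding term of (3) equals $\Phi_\tau/\Psi_\tau$. The degree of $\Phi_\tau$ in $h$ is at most $d$.*

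*Proof.* The type tells which sets of $d$ rows define a point. The slack of another inequality at such a point is, up to a known sign, a quotient of two critical minors. So the type determines the vertices of the intersection and the inequalities tight at each. It therefore determines the face lattice, and whether the intersection is full dimensional. If it is not, take $\Phi_\tau=0$ and $\Psi_\tau=1$.

Otherwise order the vertices and use the pulling triangulation, which depends only on the face lattice. Each of its simplices has vertices $v_0,\dots,v_d$ coming from a chain of faces $F_0\subset\dots\subset F_d$, with $F_0=\{v_0\}$ and $v_i\in F_i\setminus F_{i-1}$. By Cramer's rule, each vertex is an affine function of $h$ whose coefficients have a nonzero critical minor of order $d$ as denominator. The volume of the simplex is $|\det(v_1-v_0,\dots,v_d-v_0)|/d!$.

It remains to show that the type determines the sign of this determinant. For $1\le i\le d$, choose an inequality that is tight on $F_{i-1}$ but not at $v_i$, and let $a_i$ be its normal. The matrix with entries $a_i\cdot(v_j-v_0)$ is triangular with negative diagonal. Hence the required sign is $(-1)^d$ times the sign of the critical minor $\det(a_1,\dots,a_d)$. Adding the volumes over a common denominator proves the lemma. ∎

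**Lemma 4.2** *For some $\delta_0=\delta_0(d,k)>0$, there is a routine with an output of the form (a) or (b) that runs in $O(N^{k-\delta_0})$ time and asks its tests in two batches.*

*Proof.* Let $\varphi(y)\in\mathbb R^E$ be the vector of all nonconstant monomials in $y$ of degree at most $d+1$. For fixed $z$ and $h$, each critical minor is an affine function of $\varphi(y)$. The coefficients of that function are affine in $h$. Put
$$\gamma=\frac1{10D},\qquad g=\lceil N^\gamma\rceil,\qquad \nu=\lceil N/g\rceil.$$
We may assume that $N$ is large. Apply Theorem 2.3 to the $N$ points $\varphi(y)$, obtaining at most $\nu$ classes. Intersect each enclosing simplex with a large open box. Each class $Y$ then lies in a bounded, relatively open polytope $S_Y$ with $O(1)$ vertices. None of this depends on $h$.

*First batch.* For each $z$ and each class $Y$, test every critical minor at every vertex of the closure of $S_Y$. These are $O(N^{k-1}\nu)$ tests, each affine in $h$. Call the pair $(Y,z)$ *bad* if some minor takes both a positive and a negative value there, and *good* otherwise.

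For a good pair, every minor has a known constant sign on $S_Y$, so all $y\in Y$ give the same type. For a bad pair, the zero hyperplane of some minor crosses the simplex enclosing $Y$. Thus each $z$ belongs to $O(\nu^{1-1/E})$ bad pairs.

*Second batch.* For each bad pair $(Y,z)$ and each $y\in Y$, test all critical minors. Lemma 4.1 then gives the term of (3) as a polynomial in $h$. The cost is
$$O(N^{k-1}g\,\nu^{1-1/E})=O(N^{k-(1-\gamma)/E}).$$

*Good pairs.* For each class $Y$, and each type $\tau$ that occurs among the good pairs, form the polynomials
$$\Psi_{Y,\tau}(z)=\prod_{y\in Y}\Psi_\tau(y,z),\qquad \Phi_{Y,\tau}(z,h)=\sum_{y\in Y}\Phi_\tau(y,z,h)\prod_{y'\in Y\setminus\{y\}}\Psi_\tau(y',z).$$
At a good pair $(Y,z)$ of type $\tau$, the first is nonzero, and the contribution of the pair to (3) is $\Phi_{Y,\tau}/\Psi_{Y,\tau}$.

Regard each of the $O(1)$ coefficients of $\Phi_{Y,\tau}$ with respect to $h$ as a polynomial in $z$. Together with the $\Psi_{Y,\tau}$, we have $O(\nu)$ polynomials of degree $O(g)$ in $D$ variables. They involve $G=O(g^D)=O(N^{0.1})$ monomials. Adding the fractions one at a time expands all of them in $O(NG)$ time.

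The values of these polynomials at all $N^{k-1}$ points $z$ are the entries of one matrix product. The first factor is the $O(\nu)\times G$ matrix of coefficients. The second is the $G\times N^{k-1}$ matrix of values of the monomials, which is built in $O(GN^{k-1})$ time. Since $\gamma\le0.1$, we have $G\le\nu^{0.17}$ for large $N$. Cutting the product into blocks and applying Theorem 2.4 takes
$$N^{k-1}\nu^{1+o(1)}=N^{k-\gamma+o(1)}$$
time. Each good pair then costs constant time.

The sum of all contributions is a polynomial $p$ that equals $V$ on the cell. If $p\not\equiv0$, output $p$. Otherwise output all facet inequalities. Any positive $\delta_0<\min\{\gamma,(1-\gamma)/E\}$ gives the stated bound. ∎

To clear a flat $A$, we run this routine on $A$ and apply Lemma 3.3. Each batch is settled by $O(\log N)$ applications of Lemma 3.1 to the tests still unsettled. The required hyperplanes of $A$ are cleared recursively, each by a fresh run.

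A call takes $O(N^{k-\delta_0})$ time of its own and makes $O(\log N)$ calls on flats of one dimension less. Clearing $\mathbb R^m$ therefore takes $O(\log^mN)$ calls, each adding at most one cut. Choosing $0<\delta<\delta_0$, we obtain the following theorem.

**Theorem 4.3** *For fixed $d\ge2$ and $k\ge2$, there is $\delta>0$ with the following property. Suppose that each of $k$ convex polytopes in $\mathbb R^d$ is given by at most $N$ facet inequalities and a dissection into at most $N$ simplices. Then an optimal translation and the maximum intersection volume can be computed exactly in deterministic $O(N^{k-\delta})$ time, in the model of Section 2.*

For $d\ge4$, the convex hull of $n$ points and a triangulation of its boundary have size $O(n^{\lfloor d/2\rfloor})$, and can be computed within the same time [6]. Coning from an interior point gives a dissection.

**Corollary 4.4** *For fixed $d\ge4$, there is $\delta>0$ such that the problem for two convex polytopes given by $n$ vertices can be solved exactly in deterministic $O(n^{2\lfloor d/2\rfloor-\delta})$ time, in the same model.*

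## 5 Linear Time Algorithm for the Plane

Let $d=2$, and let the polygons be given by their vertices in cyclic order, $n$ in total. In Section 4 every recursive call started afresh. Here it inherits the work of its caller, and the later calls become cheap.

After a shear, which preserves area, no edge is vertical. Then
$$K(h)=\{(x,y)\mid -U_2(x)\le y\le U_1(x)\},$$
where each of $U_1$ and $U_2$ is the pointwise minimum of a family of lines $\alpha_jx+\beta_j(h)$. The slopes $\alpha_j$ are constant, and the $\beta_j$ are affine in $h$. We sort each family by nonincreasing slope. This takes $O(n)$ time, since it amounts to merging $k$ sorted lists.

A *block* is a set of consecutive lines of one family, and its *chain* is their pointwise minimum. The abscissa $\xi$ of a breakpoint between lines $j$ and $j'$ is affine in $h$. Put $G_j(x)=\alpha_jx^2/2+\beta_j(h)x$, and attach to this breakpoint the polynomial
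$$J(h)=G_j(\xi)-G_{j'}(\xi),$$
which has degree at most two. If $x_0<x_1$ lie on the pieces $j_0$ and $j_1$ of a chain, the integral of the chain from $x_0$ to $x_1$ is
$$G_{j_1}(x_1)-G_{j_0}(x_0)+\sum J,\tag{4}$$
where the sum runs over the breakpoints between these pieces.

We store the pieces of a chain from left to right in a balanced search tree. Each node holds the sum of the polynomials $J$ in its subtree. Splitting and concatenation take logarithmic time. They are done by copying paths, so the original trees remain intact.

**Lemma 5.1** *There is a routine that computes the chain of the union of two adjacent blocks from their chains. If the blocks contain $w$ lines in total, it uses $O(\log^2w)$ time and tests.*

*Proof.* Let $f$ be the chain of the block with the larger slopes, and let $f'$ be the other chain. Then $f-f'$ is nondecreasing. Put
$$x_0=\inf\{x\mid f(x)\ge f'(x)\}\in[-\infty,+\infty].$$
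The required chain is $f$ to the left of $x_0$ and $f'$ to its right.

Perform a binary search over the breakpoints of $f$. At each breakpoint examined, evaluate $f'$ by an inner binary search and compare the two values. Do the same over the breakpoints of $f'$. This gives an interval on which both functions are affine and from which $x_0$ is determined.

Every comparison is between two breakpoints, or between two lines at a breakpoint, so it is a test. Finally, split both trees at $x_0$ and concatenate the appropriate parts. At most one new breakpoint appears. ∎

**Lemma 5.2** *Given the chains $U_1$ and $U_2$, a routine using $O(\log^2n)$ time and tests produces an output of the form (a), or one of the form (b) with at most four inequalities.*

*Proof.* The function $W=U_1+U_2$ is concave and piecewise linear. It tends to $-\infty$ in both directions, because the polygons are bounded. So its maximum is attained at a breakpoint $\hat x$ of $U_1$ or $U_2$. We find $\hat x$ by nested binary searches, using the one-sided slopes of $W$.

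Suppose that $W(\hat x)\le0$, and take the at most four lines whose pieces contain $\hat x$. These lines alone define a concave function that agrees with $W$ near $\hat x$, and that function therefore has maximum $W(\hat x)$. Their inequalities form an output (b).

Otherwise, nested binary searches on each side of $\hat x$ locate the two zeros of $W$, which are affine in $h$. The area is the integral of $W$ between them. Formula (4) gives it as a quadratic polynomial in $h$ in $O(\log n)$ time. ∎

A *state* is a partition of the two families into blocks, together with chains that are correct for every $h$ in the current cell. Its *size* is the number of blocks. The initial state has size $n$, with one line in each block.

The procedure $\mathrm{Clear}(A,\mathcal S)$ clears a flat $A$, starting from a state $\mathcal S$ of size $s$. While $s>8$, it performs the following *phase*.

1. Pair up adjacent blocks, leaving at most one unpaired in each family. For each of the $\mu\ge s/4$ pairs, start the merge of Lemma 5.1 and run it to its first test.
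2. Repeat the following *step* until at least $\mu/2$ merges have finished. Apply Lemma 3.1 to the pending tests, one from each unfinished merge. Clear each required hyperplane $A'$ of $A$ by calling $\mathrm{Clear}(A',\mathcal S)$. Advance every merge whose test is settled to its next test or to its end.
3. Abandon the unfinished merges. Replace each finished pair in $\mathcal S$ by its union, and update $s$.

When $s\le8$, a final phase merges the remaining blocks and runs the routine of Lemma 5.2. Its tests are settled one at a time by Lemma 3.1. The procedure ends by applying Lemma 3.3. If $A$ is a point, all tests are answered directly and there are no recursive calls.

A recursive call inherits its caller's answers, so $\mathcal S$ is a valid state for it. It does not alter the caller's trees, and the caller keeps only its cuts and the record. Correctness thus follows from Section 3.

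For the running time, put $\lambda(s)=\log_2(2n/s)\ge1$.

**Lemma 5.3** *If $\dim A=e$ and $\mathcal S$ has size $s$, then $\mathrm{Clear}(A,\mathcal S)$ takes $O(s\,\lambda(s)^{2e+2})$ time, including recursive calls and excluding overhead.*

*Proof.* Consider a phase of size $s>8$, and let its pairs contain $w_1,\dots,w_\mu$ lines. We have $\sum w_i\le n$, and $\ln^2(3w)$ is increasing and concave for $w\ge1$. Hence all the merges together use
$$O\Big(\sum_i\ln^2(3w_i)\Big)=O\big(\mu\ln^2(3n/\mu)\big)=O(\mu\,\lambda(s)^2)$$
time and tests.

Each step begins with more than $\mu/2$ pending tests and answers at least half of them. So the phase has $O(\lambda(s)^2)$ steps. Each step costs $O(s)$ time, apart from the merges, and makes $O(1)$ recursive calls in dimension $e-1$. By induction on $e$, the phase takes
$$O\big(\lambda(s)^2(s+s\lambda(s)^{2e})\big)=O(s\,\lambda(s)^{2e+2})$$
time. For $e=0$ there are no recursive calls, and the bound holds directly. It also holds for the final phase, which has $O(\log^2n)=O(\lambda(s)^2)$ tests.

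Every phase but the last reduces the size by at least $\mu/2\ge s/8$. Thus the size at the start of phase $i=0,1,\dots$ is $\rho_is$, with $\rho_i\le(7/8)^i$. We have
$$\lambda(\rho s)\le\lambda(s)\,(1+\log_2(1/\rho)),\qquad \rho\,(1+\log_2(1/\rho))^{2e+2}=O(\sqrt\rho)$$
for $0<\rho\le1$. The costs of the phases are therefore bounded by a geometric series with sum $O(s\,\lambda(s)^{2e+2})$. ∎

The initial call has $s=n$ and $\lambda(n)=1$, so it takes $O(n)$ time apart from overhead. Each call has $O(\log n)$ phases of $O(\log^2n)$ steps. There are consequently $O(\log^{3m}n)$ calls in all, each adding at most one cut, and the overhead is polylogarithmic. This proves the following theorem.

**Theorem 5.4** *Fix $k\ge2$. Given $k$ convex polygons with $n$ vertices in total, each listed in cyclic order, an optimal translation and the maximum intersection area can be computed exactly in deterministic $O(n)$ time on a real RAM.*

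The bound is optimal, since for identical polygons the maximum area depends on every vertex.

## 6 Approximation and Hardness in Variable Dimension

Now $d$ and $k$ belong to the input. Each polytope is given by rational inequalities or by rational vertices.

We use the following sampling theorem [13, 19]. Let a convex body be given by a membership oracle, and suppose that it lies between two balls about the origin with known radii $r<R$. Then one can generate, to $b$ binary digits, a random point whose distribution is within total variation distance $1/8$ of the uniform one. The time is polynomial in the dimension, $b$, and the bit lengths of $r$ and $R$.

**Theorem 6.1** *For rational input and $0<\varepsilon<1$, a randomized algorithm finds a rational translation $h$ with $V(h)\ge(1-\varepsilon)V^*$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

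*Proof.* Put $q=\lceil4(m+3)/\varepsilon\rceil$, and consider the polytope
$$\mathcal W=\{(h,x_1,\dots,x_q)\mid x_1,\dots,x_q\in K(h)\}\subset\mathbb R^{m+qd}.$$
Membership in $\mathcal W$ is decidable in polynomial time by linear programming. If every $P_i$ contains the ball of radius $\rho$ about the origin, then $\mathcal W$ contains the ball of radius $\rho/2$. Both $\rho$ and an outer radius can be chosen with polynomial bit length. We sample a point of $\mathcal W$ and return its component $h$.

Under the uniform distribution on $\mathcal W$, the density of $h$ is proportional to $V(h)^q$. Let $h^*$ be optimal, and put $f=\ln V^*-\ln V$ on the set $\{V>0\}$. This function is convex by Property 2.1, and $f(h^*)=0$. Hence $f((h+h^*)/2)\le f(h)/2$. Substituting $(h+h^*)/2$ for $h$ gives
$$\int e^{-qf}\ \ge\ 2^{-m}\int e^{-qf/2}.$$
Equivalently, the expectation of $e^{qf/2}$ is at most $2^m$. By Markov's inequality,
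$$\Pr[f\ge\varepsilon/2]\le2^me^{-q\varepsilon/4}\le e^{-3}<1/8.$$
Allowing for the sampling error, we obtain $V(h)\ge(1-\varepsilon/2)V^*$ with probability at least $3/4$.

Finally, the Lipschitz constant of $V$ and the number $1/V^*$ are at most exponential in a polynomial of the input size. So polynomially many digits of $h$ suffice to make the rounding loss at most $\varepsilon V^*/2$. ∎

Fukuda and Uno observed that the optimal *value* is #P-hard to compute. This leaves open whether a very good *translation* can be found without computing any volume. The next theorem answers that question.

**Theorem 6.2** *Given two polytopes by rational inequalities and a rational $\varepsilon>0$ written in binary, it is #P-hard to find a translation $h$ with $V(h)\ge V^*-\varepsilon$. This holds even when one polytope is a box, and also for relative error.*

*Proof.* Let $a_1,\dots,a_r$ and $b$ be positive integers, and put
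$$B=[0,1]^r,\qquad S=\{x\in B\mid a\cdot x\le b\}.$$
Computing $v=\operatorname{vol}S$ is #P-hard [12]. By inclusion–exclusion, $v$ is a positive integer multiple of $1/M$, where $M=r!\,a_1\cdots a_r$. Set $c=1+\sum a_i$, and define two polytopes in $\mathbb R^{r+1}$:
$$P_1=\{(x,z)\mid 0\le x_i\le z,\ x_i\le c-z\ (1\le i\le r),\ a\cdot x\le bz\},$$
$$P_2=[0,c]^r\times[0,c-1].$$
The section of $P_1$ at height $z\in[0,c]$ is $zS\cap(c-z)B$. For $z\le1$ it equals $zS$, because $c\ge2$. For $z\ge c-1$ it equals $(c-z)B$, because $B\subseteq(c-1)S$.

Let $t$ be the last coordinate of a translation of $P_2$. Setting the other coordinates to zero does not decrease the intersection volume. Neither does then moving $t$ to the nearest point of $[0,1]$. For such a translation the volume is
$$\operatorname{vol}P_1-\psi(t),\qquad \psi(t)=\frac{v\,t^{r+1}+(1-t)^{r+1}}{r+1}.$$
The minimizer $t^*$ of $\psi$ satisfies
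$$v=\Big(\frac{1-t^*}{t^*}\Big)^r,$$
so $t^*\in[1/2,1)$. Moreover, $\psi''\ge v\,2^{1-r}$ on $[0,1]$. An $\varepsilon$-optimal translation therefore gives a number $t$ with
$$|t-t^*|^2\le2^r\varepsilon/v\le2^rM\varepsilon.$$

Move $t$ to the nearest point of $[1/2,1]$. On that interval the function $((1-t)/t)^r$ has Lipschitz constant at most $4r$. If $\varepsilon<(64r^22^rM^3)^{-1}$, its value at $t$ differs from $v$ by less than $1/(2M)$, and rounding recovers $v$. Such an $\varepsilon$ has polynomial bit length. For relative error, divide $\varepsilon$ by $c^{r+1}\ge V^*$. ∎

## 7 Conclusion

We have replaced the volume oracle of Fukuda and Uno by explicit algorithms. For any fixed number of convex polygons, the exact optimum takes deterministic linear time. For two convex polytopes in fixed dimension, given with their facets and dissections, it takes subquadratic time, although their intersection can have quadratic size when $d\ge4$. In variable dimension, randomized time polynomial in $1/\varepsilon$ is achievable for rational input, whereas a dependence on $\log(1/\varepsilon)$ is #P-hard to achieve.

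Three questions remain. The exponent $\delta$ given by our proof decreases quickly with $d$, and we do not know how large it can be made. The constant in Theorem 5.4 grows rapidly with $k$, and one would like a polynomial dependence. Finally, the planar algorithm relies on merging two chains in polylogarithmic time. We know no analogue of this for surfaces, and we leave open whether linear time is possible in three dimensions.

## References

[1] H.-K. Ahn, P. Brass and C.-S. Shin, Maximum overlap and minimum convex hull of two convex polyhedra under translations, *Comput. Geom.* 40 (2008) 171–177.

[2] H.-K. Ahn, S.-W. Cheng and I. Reinbacher, Maximum overlap of convex polytopes under translation, *Comput. Geom.* 46 (2013) 552–565.

[3] M. de Berg, O. Cheong, O. Devillers, M. van Kreveld and M. Teillaud, Computing the maximum overlap of two convex polygons under translations, *Theory Comput. Syst.* 31 (1998) 613–628.

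[4] T.M. Chan and I.M. Hair, A linear time algorithm for the maximum overlap of two convex polygons under translation, in *Proc. 41st SoCG*, LIPIcs 332, 2025, pp. 31:1–31:16.

[5] B. Chazelle, Cutting hyperplanes for divide-and-conquer, *Discrete Comput. Geom.* 9 (1993) 145–158.

[6] B. Chazelle, An optimal convex hull algorithm in any fixed dimension, *Discrete Comput. Geom.* 10 (1993) 377–409.

[7] B. Chazelle and J. Matoušek, On linear-time deterministic algorithms for optimization problems in fixed dimension, *J. Algorithms* 21 (1996) 579–597.

[8] E. Cohen and N. Megiddo, Maximizing concave functions in fixed dimension, in *Complexity in Numerical Optimization*, World Scientific, 1993, pp. 74–87.

[9] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, *J. ACM* 34 (1987) 200–208.

[10] D. Coppersmith, Rapid multiplication of rectangular matrices, *SIAM J. Comput.* 11 (1982) 467–471.

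[11] A. Doucet, S.J. Godsill and C.P. Robert, Marginal maximum a posteriori estimation using Markov chain Monte Carlo, *Stat. Comput.* 12 (2002) 77–84.

[12] M.E. Dyer and A.M. Frieze, On the complexity of computing the volume of a polyhedron, *SIAM J. Comput.* 17 (1988) 967–974.

[13] M. Dyer, A. Frieze and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM* 38 (1991) 1–17.

[14] D.V. Feldman, Arranging convex bodies for maximum intersection volume: the sharp efficiency of centroid alignment, arXiv:2608.04516, 2026.

[15] K. Fukuda and T. Uno, Polynomial time algorithms for maximizing the intersection volume of polytopes, *Pacific J. Optim.* 3 (2007) 37–52.

[16] M.K. Jung, S. Kang and H.-K. Ahn, Minimum convex hull and maximum overlap of two convex polytopes, in *Proc. 36th SODA*, 2025.

[17] A.T. Kalai and S. Vempala, Simulated annealing for convex optimization, *Math. Oper. Res.* 31 (2006) 253–266.

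[18] H.J. Kweon and H. Zhu, Maximum overlap area of several convex polygons under translations, arXiv:2307.00409, 2023.

[19] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007) 307–358.

[20] J. Matoušek, Efficient partition trees, *Discrete Comput. Geom.* 8 (1992) 315–334.

[21] N. Megiddo, Linear programming in linear time when the dimension is fixed, *J. ACM* 31 (1984) 114–127.

[22] G. Moroz and B. Aronov, Computing the distance between piecewise-linear bivariate functions, *ACM Trans. Algorithms* 12 (2016), Article 3.

[23] M.H. Overmars and J. van Leeuwen, Maintenance of configurations in the plane, *J. Comput. System Sci.* 23 (1981) 166–204.

[24] R. Williams, Faster all-pairs shortest paths via circuit complexity, *SIAM J. Comput.* 47 (2018) 1965–1985.
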